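\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Med}{Med}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title{Estimates for sample eigenvalues in terms of quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X_1,\ldots,X_N$ be independent centered log-concave random vectors in $\R^n$ with a common
invertible covariance matrix $\Sigma$. We prove that for every $k\le\min\{n,N\}$ the median of the
$k$-th largest eigenvalue of the sample covariance matrix is equivalent, up to absolute constants,
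to the quantile of order $1-(k-1/2)/n$ of the Marchenko--Pastur law associated with $\Sigma$ and
$n/N$. We also give an explicit formula for its order of magnitude. The dimensions and the spectrum
of $\Sigma$ are arbitrary. The result extends to linear images of vectors with independent
standardized coordinates having bounded densities and bounded eighth moments, with constants
depending only on these bounds.
\end{abstract}

\section{Introduction}

In this paper we determine, up to constant factors, every eigenvalue of a sample covariance matrix.
Our starting point is a theorem of Litvak and Tikhomirov \cite{LT}, which removed a logarithmic
factor from earlier bounds of the type obtained in \cite{GLSW}. For independent non-negative
variables satisfying a doubling condition, it shows that the median of the $k$-th smallest one is
equivalent to the quantile of order $(k-1/2)/n$ of the averaged distribution. The variables may
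have completely different scales, and no index $k$ is excluded. We prove that a statement of the
same form holds for sample eigenvalues, that is, for the variances along the empirical
Karhunen--Lo\`eve basis. These are order statistics of strongly dependent variables, and the role of
the averaged distribution is taken by the Marchenko--Pastur law.

Let $\Sigma$ be an $n\times n$ matrix with eigenvalues $a_1\ge\ldots\ge a_n>0$, and let
$X_j=\Sigma^{1/2}\xi_j$, $j\le N$, where the $\xi_j$ are independent and $\E\,\xi_j\xi_j^T=I$.
They need not be identically distributed. Denote by $\lambda_1\ge\lambda_2\ge\ldots$ the eigenvalues
of $\frac1N\sum_jX_jX_j^T$. We assume that for some $K\ge 1$ each $\xi=\xi_j$ satisfies
\begin{align}
\E\,|\la M\xi,\xi\ra-\tr M|^4&\le K\|M\|_{\HS}^4
&&\text{for every symmetric matrix $M$},\label{c1}\\
\PP\{|\Pi\xi|\le t\}&\le Kt^d
&&\text{for all $t>0$ and $\Pi$ of rank $d\in\{1,5\}$},\label{c2}
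\end{align}
where $\Pi$ denotes an orthogonal projection. For centered log-concave vectors both conditions hold
with an absolute constant $K$ (Lemma~\ref{examples}).

For $k\le\min\{n,N\}$ put
$$
r=N-k+1,\qquad H=\sum_{i\le k}\frac1{a_i},\qquad \ell(\omega)=r+\sum_{i>k}\min\Big\{1,\frac{a_i}{\omega}\Big\},
$$
and
\begin{equation}\label{Lambda}
\Lambda_k=\max_{0<\omega\le a_k}\ \min\Big\{\omega\,\ell(\omega),\ \frac{\ell(\omega)^2}{H}\Big\}.
\end{equation}
Theorem~\ref{main} asserts that under \eqref{c1} and \eqref{c2}
$$
\Med(\lambda_k)\ \asymp\ \frac{\Lambda_k}{N}\ \asymp\ q_\mu\Big(1-\frac{k-1/2}{n}\Big),
$$
with constants depending only on $K$. Here $q_\mu$ is the quantile function of the Marchenko--Pastur
law $\mu$ associated with $\Sigma$ and $n/N$. In particular, up to absolute constants, the median of
each sample eigenvalue of a centered log-concave distribution is the same as for the Gaussian
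distribution with the same covariance. Three special cases of \eqref{Lambda} are
\begin{align*}
\Lambda_k&\asymp (N+n-2k+1)^2/(N+n)&&\text{if $\Sigma=I$},\\
\Lambda_1&\asymp N\|\Sigma\|+\tr\Sigma,\\
\Lambda_n&=(N-n+1)\min\big\{a_n,\ (N-n+1)/\tr\Sigma^{-1}\big\}&&\text{if $N\ge n$}.
\end{align*}

Several cases were known. For $\Sigma=I$ and independent entries, see Szarek \cite{Sz} for square
Gaussian matrices, Rudelson and Vershynin \cite{RV08,RV09} for the least singular value, and
\cite{W,Ng,PF} for intermediate singular values. For isotropic log-concave vectors, the extreme
eigenvalues for $N\ge Cn$ were treated in \cite{ALPT}, and lower bounds for the least singular value
of a square matrix were proved in \cite{AGLPT,T}. For general $\Sigma$, the largest eigenvalue is
covered by \cite{KL,Zh}. Bounds for other eigenvalues, which match in certain regimes, appear in
\cite{BLLT,BS}. Letwin and Polavarapu \cite{LP} studied the case $k=n=N$ for i.i.d.\ entries, where
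the scale is $1/\tr\Sigma^{-1}$. Local laws \cite{KY,FMPW} locate eigenvalues much more precisely,
but they assume that $\Sigma$ is bounded and that $\mu$ is regular near the point in question. As far
as we know, a two-sided estimate valid for all $k$, $n$, $N$ and $\Sigma$ is new even for Gaussian
samples. Our deviation bounds are only polynomial, and in the special cases above much better ones
are often available.

In the proof we add the observations one at a time while decreasing a ridge parameter. Such a
procedure was used by Cheng and Montanari \cite{CM} to study ridge regression. We choose the ridge so
that a certain effective dimension drops by exactly one at each step. The errors are then summable,
and no logarithmic factor appears. Operator norms are controlled by a multiplicative version of the
barrier argument of \cite{BSS,SV}. Condition \eqref{c2} is used for one negative moment estimate and
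for an ``invertibility via distance'' argument in the spirit of \cite{RV08}.

\section{Notation and preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\HS}$ for
the Hilbert--Schmidt norm and $\|\cdot\|_p$ for the $L_p$-norm of a random variable. The symbol
$\preceq$ denotes the order on symmetric matrices. A vector $\xi$ is called isotropic if
$\E\,\xi\xi^T=I$. Constants $c,C,C_0,C_1$, and those implicit in $O(\cdot)$, are positive and depend
only on $K$. The values of $c$ and $C$ may change from line to line.

Let $\Xi$ and $X=\Sigma^{1/2}\Xi$ be the $n\times N$ matrices with columns $\xi_j$ and $X_j$. Let
$W=X^TX$, and let $s_1\ge s_2\ge\ldots$ be the singular values of $X$, so that $N\lambda_k=s_k^2$.
We work in a basis in which $\Sigma=\mathrm{diag}(a_1,\ldots,a_n)$.

A quantile $q_\mu(p)$ is any number $q$ with $\mu((-\infty,q))\le p\le\mu((-\infty,q])$. To define
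$\mu$, take $\nu N$ independent centered Gaussian vectors in $\R^{\nu n}$ with covariance
$\Sigma\otimes I_\nu$. As $\nu\to\infty$, the empirical spectral distribution of their sample
covariance matrix almost surely converges weakly to a deterministic law \cite{MP,Si}. This law is
$\mu$. Its Stieltjes transform $\mathfrak m(z)$ satisfies
$$
\mathfrak m=\frac1n\sum_{i=1}^n\frac{1}{a_i\big(1-\frac nN-\frac nN z\mathfrak m\big)-z}.
$$

Conditions \eqref{c1} and \eqref{c2} pass, with the same $K$, to orthogonal projections of $\xi$
onto subspaces. Condition \eqref{c1} implies
\begin{equation}\label{moment}
\|\la M\xi,\xi\ra\|_4\le C\tr M\qquad\text{for }M\succeq0 .
\end{equation}
If $G$ is a standard Gaussian vector independent of $\xi$, then $(\xi,G)$ satisfies \eqref{c1} with a
constant depending only on $K$. Indeed, the mixed term satisfies
$\E\la M_{12}G,\xi\ra^4=3\E|M_{12}^T\xi|^4\le C\|M_{12}\|_{\HS}^4$.

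\begin{lem}\label{examples}
A centered isotropic log-concave vector satisfies \eqref{c1} and \eqref{c2} with an absolute constant
$K$. A vector with independent centered coordinates of unit variance, whose densities and eighth
moments are bounded by $K'$, satisfies them with $K$ depending only on $K'$.
\end{lem}

\begin{proof}
In the log-concave case, Letwin \cite{L} proved that $\mathrm{Var}\la M\xi,\xi\ra\le C\|M\|_{\HS}^2$
with an absolute constant. This also follows from the Kannan--Lov\'asz--Simonovits inequality, see
\cite{BKL}. The $L_4$- and $L_2$-norms of a quadratic polynomial in a log-concave vector are equivalent
\cite{CW}, which gives \eqref{c1}. Isotropic log-concave densities in dimension at most five are
bounded by an absolute constant, which gives \eqref{c2}.

For independent coordinates, \eqref{c1} is the standard moment bound for quadratic forms
\cite[Lemma~B.26]{BaiS}. By \cite{RV15}, the density of a $d$-dimensional marginal is at most
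$(CK')^d$, which gives \eqref{c2}.
\end{proof}

The function $\ell(\omega)$ is continuous and non-increasing, while $\omega\ell(\omega)$ is increasing.
Let $\omega_k$ be the largest $\omega\in(0,a_k]$ with $\omega H\le\ell(\omega)$. Then
\begin{equation}\label{omega}
\Lambda_k=\omega_k\,\ell(\omega_k),\qquad\text{and}\qquad \omega_k=a_k\ \text{ or }\ \omega_kH=\ell(\omega_k).
\end{equation}
We will use the function
$$
\varphi(\omega)=\sum_{i=1}^n\frac{a_i}{a_i+\omega}=k-h(\omega)+\tau(\omega),
$$
where $h(\omega)=\sum_{i\le k}\omega/(a_i+\omega)$ and $\tau(\omega)=\sum_{i>k}a_i/(a_i+\omega)$.
For every $\omega>0$,
\begin{equation}\label{htau}
h(\omega)\le\omega H,\qquad \tfrac12(\ell(\omega)-r)\le\tau(\omega)\le\ell(\omega)-r,
\end{equation}
and $h(\omega)\ge\omega H/2$ if $\omega\le a_k$.

\begin{rem}
The distribution functions $F_i(t)=t/(t+a_i)$ give equality in the doubling condition of \cite{LT},
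and their average is $F=1-\varphi/n$. By \eqref{htau}, the number $\omega_k$ is within a factor $2$ of
$\min\{a_k,\,q_F((n-k+r)/n)\}$, where the quantile is understood to be infinite if $r\ge k$. So the
scale $\omega_k$ is itself given by a quantile of the kind considered in \cite{LT}.
\end{rem}

\section{Main result}

\begin{theo}\label{main}
Let $\Sigma$ be a positive definite $n\times n$ matrix. Let $X_j=\Sigma^{1/2}\xi_j$, $j\le N$, where
the $\xi_j$ are independent, isotropic, and satisfy \eqref{c1} and \eqref{c2} with parameter $K$.
Then for all $k\le\min\{n,N\}$ and $t\ge1$,
\begin{equation}\label{tails}
\PP\Big\{\lambda_k<\frac{\Lambda_k}{tN}\Big\}+\PP\Big\{\lambda_k>\frac{t\Lambda_k}{N}\Big\}\le Ct^{-c},
\end{equation}
where $c,C>0$ depend only on $K$. Moreover, every quantile $q_\mu(1-(k-1/2)/n)$ is equivalent to
$\Lambda_k/N$ up to absolute constants. Consequently,
$$
c\,q_\mu\Big(1-\frac{k-1/2}{n}\Big)\le\Med(\lambda_k)\le C\,q_\mu\Big(1-\frac{k-1/2}{n}\Big).
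$$
\end{theo}

The proof relies on the following process. Fix a positive definite $n\times n$ matrix $D$ and a real
number $m\ge1$. (The degenerate cases $n=0$ and $N=0$ are allowed.) For $0\le j\le N$ and $\rho>0$ put
$$
A_j=D+\sum_{i\le j}\xi_i\xi_i^T,\qquad P_j(\rho)=\rho\,(A_j+\rho I)^{-1},\qquad g_j(\rho)=\rho+\tr P_j(\rho).
$$
Each $g_j$ is a concave increasing bijection of $(0,\infty)$. Define $m_j$, $\rho_j$ and $P_j$ by
$$
m_j=m+N-j,\qquad g_j(\rho_j)=m_j,\qquad P_j=P_j(\rho_j).
$$
We call this \emph{the process with parameters $(D,m)$}. The number $\rho_0$ is deterministic.
By the Sherman--Morrison formula $g_j-1<g_{j+1}\le g_j$. Hence $\rho_{j+1}<\rho_j$, and therefore
$P_{j+1}\preceq P_j\preceq I$.

\begin{lem}\label{process}
There is $C_0\ge10$ such that the following holds for $m\ge C_0$.
\begin{itemize}
\item[(i)] With probability at least $1-Cm^{-1/8}$ one has
$\ \frac12\,\rho_0m/m_0\le\rho_N\le2\rho_0m/m_0$.
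\item[(ii)] $\|\rho_N\|_2\le C\rho_0m/m_0$, and for every $M\succeq0$,
$$
\E\,\|M^{1/2}P_NM^{1/2}\|\le C\,\frac{m\|M\|+\tr M}{m_0}.
$$
\end{itemize}
\end{lem}

\begin{proof}
Consider the step from $j$ to $j+1$, conditionally on the past. Write $\xi=\xi_{j+1}$,
$\rho=\rho_j$, $P=P_j$, $Q=P(I-P)$, $\delta=\delta_j=m_j^{-1/8}$, and
$$
\sigma=\rho+\la P\xi,\xi\ra,\qquad \chi=\chi_j=\frac{\rho+\la Q\xi,\xi\ra}{\rho+\tr Q}.
$$
Then $\E\sigma=m_j$, $\E\chi=1$ and $\E\chi^4\le C$. Call the step \emph{good} if
$|\sigma-m_j|\le m_j^{7/8}$ and $\chi\le m_j^{1/2}$. Since $\|P\|_{\HS}^2\le m_j$, condition
\eqref{c1} shows that the step is good with probability at least $1-Cm_j^{-3/2}$.

For $x\in(0,1)$ put $U=(I-xP)^{-1}$, so that $I\preceq U\preceq(1-x)^{-1}I$. We have
\begin{equation}\label{SM}
\begin{gathered}
P_x:=P_j((1-x)\rho)=(1-x)PU=P-xQU,\\
P_{j+1}((1-x)\rho)=P_x-\frac{P_x\xi\xi^TP_x}{(1-x)\rho+\la P_x\xi,\xi\ra}.
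\end{gathered}
\end{equation}
Taking traces and using $P_x(I-P_x)=(1-x)QU^2$, we get
$$
g_{j+1}((1-x)\rho)-m_{j+1}=\frac{\rho+\la QU^2\xi,\xi\ra}{\rho+\la PU\xi,\xi\ra}-x\,(\rho+\tr QU).
$$
With $w=\chi/\sigma$, the right hand side is positive if $x<(1-x)^2w$ and negative if $x(1-x)^2>w$.
The left hand side decreases in $x$. From now on let $x$ be its zero, so that $\rho_{j+1}=(1-x)\rho$.
On a good step $w\le2m_j^{-1/2}$, and hence $x=w(1+O(w))$. Thus on a good step
\begin{equation}\label{good}
\sigma=m_j(1+O(\delta)),\qquad x=\frac{\chi}{m_j}(1+O(\delta)),\qquad \frac x\delta=O(\delta).
\end{equation}

(i) All steps are good with probability at least $1-Cm^{-1/2}$. On this event,
$$
\ln\frac{\rho_N/m}{\rho_0/m_0}=\sum_{j<N}\frac{1-\chi_j}{m_j}+O\Big(\sum_{j<N}\frac{(1+\chi_j)\delta_j}{m_j}\Big).
$$
The first sum is a martingale with variance at most $C/m$. The second has expectation at most
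$Cm^{-1/8}$. The claim follows from the inequalities of Chebyshev and Markov.

(ii) Fix $\theta\ne0$ and consider a good step. We will use the inequality
\begin{equation}\label{square}
|a+b|^2\ge(1-\delta)|a|^2-|b|^2/\delta .
\end{equation}
By the Cauchy--Schwarz inequality, $\la QU\theta,\xi\ra^2\le2\sigma\la Q\theta,\theta\ra$. The
denominator in \eqref{SM} is at most $\sigma$. Hence
\begin{align*}
\la P_{j+1}\theta,\theta\ra
&\le\la P\theta,\theta\ra-x\la Q\theta,\theta\ra-(1-\delta)\frac{\la P\theta,\xi\ra^2}{\sigma}+\frac{2x^2}{\delta}\la Q\theta,\theta\ra\\
&\le\la P\theta,\theta\ra\Big(1-(1-C\delta)\frac{\zeta}{m_j}\Big),
\end{align*}
where $\zeta=\big(\chi\la Q\theta,\theta\ra+\la P\theta,\xi\ra^2\big)/\la P\theta,\theta\ra$. Since
$Q+P^2=P$, we have $\E\zeta=1$. Also $\E\zeta^2\le C$, so the steps that are not good contribute at
most $C\delta$ to $\E\zeta$. On those steps we use $P_{j+1}\preceq P$. Since $e^{-u}\le1-u+u^2$ for
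$u\ge0$, we obtain for $1\le p\le m$
$$
\E\la P_{j+1}\theta,\theta\ra^p\le\la P\theta,\theta\ra^p\exp\Big(-\frac p{m_j}+\frac{Cp\delta_j}{m_j}+\frac{Cp^2}{m_j^2}\Big).
$$
Multiplying over $j$ gives $\|\la P_N\theta,\theta\ra\|_p\le C|\theta|^2m/m_0$. The same computation
with $\zeta=\chi$ gives the bound for $\|\rho_N\|_2$.

Finally, let $Y=M^{1/2}P_NM^{1/2}$, and let $G$ be an independent standard Gaussian vector. We have
$\la YG,G\ra\ge\|Y\|\la G,v\ra^2$, where $v$ is a top unit eigenvector of $Y$. Taking $p=m$ and using
the standard moment bounds for Gaussian vectors, we get
$$
cm\,\big\|\|Y\|\big\|_m\le\|\la YG,G\ra\|_m\le C\frac m{m_0}\|\la MG,G\ra\|_m\le C\frac m{m_0}(\tr M+m\|M\|).\qedhere
$$
\end{proof}

From now on we fix $\eps\in(0,\eps_0)$, where $\eps_0$ is small and depends only on $K$. We call an
event \emph{likely} if its probability is at least $1-C\eps$. We write $a\lesssim b$ if
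$a\le\eps^{-C}b$.

The next lemma bounds the residuals in a regression on the $\xi_j$. The responses are uncorrelated
with the $\xi_j$, but need not be independent of them.

\begin{lem}\label{residual}
Let $(\xi_j,\xi_j')\in\R^n\times\R^p$, $j\le N$, be independent isotropic vectors satisfying
\eqref{c1}. Let $\Gamma$ be a positive definite $p\times p$ matrix and $\eta_j=\Gamma^{1/2}\xi_j'$.
Consider the process for $(\xi_j)$ with parameters $(D,m)$, where $m\ge\eps^{-8}$. Then it is likely that
$$
\max_{|\theta|=1}\ \min_{\beta\in\R^n}\Big\{\sum_{j\le N}\big(\la\eta_j,\theta\ra-\la\xi_j,\beta\ra\big)^2+\la D\beta,\beta\ra\Big\}
\le6\rho_0\Big(\|\Gamma\|+\frac{\tr\Gamma}{\eps^6m}\Big).
$$
\end{lem}

\begin{proof}
Define matrices $Z_j\succeq0$ by
$$
\la Z_j\theta,\theta\ra=\min_\beta\Big\{\sum_{i\le j}\big(\la\eta_i,\theta\ra-\la\xi_i,\beta\ra\big)^2+\la D\beta,\beta\ra
+\rho_j\big(|\beta|^2+\la\Gamma\theta,\theta\ra\big)\Big\}.
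$$
Then $Z_0=\rho_0\Gamma$, and it is enough to bound $\|Z_N\|$.

\smallskip
\noindent\emph{One step.} We condition on the first $j$ pairs and keep the notation of the previous
proof. The minimizer is a linear function $\beta=B\theta$. Put $e=\eta_{j+1}-B^T\xi$. Then
$\E\,ee^T=\Gamma+B^TB$, and $\rho(\Gamma+B^TB)\preceq Z_j$.

If the new observation is added while the ridge $\rho$ is kept, the minimum increases by
$\rho\la e,\theta\ra^2/\sigma$. It is attained at $B\theta+\gamma$, where
$\gamma=\la e,\theta\ra P\xi/\sigma$, so $|\gamma|^2\le\la e,\theta\ra^2/\sigma$. We use this point
as a trial point for the ridge $(1-x)\rho$. By \eqref{square},
$$
Z_{j+1}\preceq Z_j+\Big(1+\frac x\delta\Big)\frac\rho\sigma\,ee^T-(1-\delta)\,x\rho\,(\Gamma+B^TB).
$$

We will construct scales $u_{j+1}=u_j/(1-\kappa_j/m_j)$ with $0\le\kappa_j\le m_j/2$, starting from
$u_0=2\rho_0(\|\Gamma\|+\eps^{-6}\tr\Gamma/m)$. Put
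$$
Y=Y_j=\frac{Z_j}{u_j},\qquad z=\Big(\frac{\rho}{m_ju_j}\Big)^{1/2}e,\qquad T=\E\,zz^T\preceq\frac{Y}{m_j}.
$$
On a good step, \eqref{good} gives
\begin{equation}\label{Ystep}
Y_{j+1}\preceq Y-\kappa_jT+(1+C\delta)zz^T-\Big(1-\frac{\kappa_j}{m_j}\Big)(1-C\delta)\chi T .
\end{equation}

The potential $\Phi(Y)=\tr((I-Y)^{-1}-I)$ is convex and increasing on $\{Y\prec I\}$. We have
$Y_0\preceq I/2$ and $\Phi(Y_0)\le\eps^6m$. Suppose that $Y\prec I$ and $\Phi(Y)\le\eps^3m$. Put
$$
R=(I-Y)^{-1},\qquad \alpha=\alpha_j=\eps(m/m_j)^{1/3}+\delta_j\le2\eps .
$$
Then $\tr RT\le\Phi(Y)/m_j\le\alpha^3$. Call the step \emph{regular} if it is good,
$\la Rz,z\ra\le\alpha$ and $\chi\tr RT\le\alpha$. By Markov's inequality, the step is regular with
probability at least $1-C\alpha^2$.

\smallskip
\noindent\emph{Regular steps.} Take $\kappa_j=C_1\alpha$, where $C_1$ is chosen below and $\eps_0$ is
so small that $\kappa_j\le1$. Then \eqref{Ystep} gives $Y_{j+1}\preceq Y+\Delta_+-\Delta_-$, where
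$$
\Delta_+=(1+C\delta)zz^T,\qquad\Delta_-=\big(\kappa_j+(1-C\delta)\chi\big)T,\qquad\tr R\Delta_\pm\le2\alpha .
$$
In particular $Y_{j+1}\prec I$. By convexity,
$$
\Phi(Y_{j+1})\le\tfrac12\Phi(Y+2\Delta_+)+\tfrac12\Phi(Y-2\Delta_-)
\le\Phi(Y)+\frac{\tr R^2\Delta_+}{1-4\alpha}-\frac{\tr R^2\Delta_-}{1+4\alpha}.
$$
By the Cauchy--Schwarz inequality, the steps that are not regular contribute at most $C\alpha$ to
$\E\chi$. Therefore
$$
\E\big[(\Phi(Y_{j+1})-\Phi(Y))\mathbf 1_{\rm regular}\big]\le\big(1+C\alpha-(1-C\alpha)(1+\kappa_j)\big)\tr R^2T,
$$
where $C$ does not depend on $C_1$. This is non-positive if $C_1$ is large and $\eps_0$ is small.

\smallskip
\noindent\emph{Other good steps.} Put $R_\kappa=(I-Y+\kappa T)^{-1}$, and let $\kappa^*$ be the
smallest $\kappa\in\{1,2,4,\ldots\}$ such that
$$
\la R_\kappa z,z\ra\le\tfrac14\qquad\text{and}\qquad4|R_\kappa z|^2\le\kappa\tr R_\kappa^2T .
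$$
For such a $\kappa$, adding $2zz^T$ to $Y-\kappa T$ keeps the matrix below $I$ and increases $\Phi$
by at most $4|R_\kappa z|^2$. By convexity, $\Phi(Y)-\Phi(Y-\kappa T)\ge\kappa\tr R_\kappa^2T$. So if
$\kappa^*\le m_j/2$, the choice $\kappa_j=\kappa^*$ in \eqref{Ystep} gives $Y_{j+1}\prec I$ and
$\Phi(Y_{j+1})\le\Phi(Y)$.

The matrix $T^{1/2}R_\kappa T^{1/2}$ has trace at most $1/8$ and norm at most $1/\kappa$, so its
squared Hilbert--Schmidt norm is at most $1/\kappa$. The vector $z$ is a linear image of
$(\xi_{j+1},\xi_{j+1}')$. Hence, by \eqref{c1} and \eqref{moment}, each of the two conditions fails at
a given $\kappa$ with probability at most $C/\kappa^2$. It follows that $\PP\{\kappa^*>t\}\le C/t^2$
and
$$
\E\,\kappa^*\mathbf 1_{\rm not\ regular}\le\int_0^\infty\min\{C\alpha^2,C/t^2\}\,dt\le C\alpha .
$$

\smallskip
\noindent\emph{Conclusion.} Stop the construction before the first step that is not good, or that is
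not regular and has $\kappa^*>m_j/2$. This happens with probability at most $Cm^{-1/2}$. Stop it also
as soon as $\Phi(Y_j)>\eps^3m$. The stopped potential is a non-negative supermartingale, so the latter
happens with probability at most $\eps^3$. Summing over the steps that are performed,
$$
\E\sum_j\ln\frac{u_{j+1}}{u_j}\le C\sum_j\frac{\alpha_j}{m_j}\le C\eps .
$$
Thus it is likely that the construction reaches $j=N$ with $u_N\le3u_0$. In that case
$\|Z_N\|\le3u_0$.
\end{proof}

For $\rho\ge0$ consider the $N\times N$ matrix
$$
\Psi(\rho)=\big(I+\Xi^T(D+\rho I)^{-1}\Xi\big)^{-1}=I-\Xi^T(A_N+\rho I)^{-1}\Xi .
$$
It is increasing in $\rho$. If $D=t\Sigma^{-1}$, then
\begin{equation}\label{choiceD}
\Psi(0)=t(W+tI)^{-1}\qquad\text{and}\qquad g_0(t/\omega)=t/\omega+\varphi(\omega).
\end{equation}
A superscript $(j)$ will indicate that $\xi_j$ is omitted. For $\rho>0$, the Sherman--Morrison formula gives
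\begin{equation}\label{diag}
\Psi(\rho)_{jj}=\frac{\rho}{\rho+\la P^{(j)}_{N-1}(\rho)\xi_j,\xi_j\ra}.
\end{equation}

\begin{lem}\label{leverage}
If $g_0(\rho_0)\ge N-1+C_0$, then $\|\Psi(0)_{jj}\|_2\le C\rho_0/N$ for every $j\le N$.
\end{lem}

\begin{proof}
Run the process on the vectors other than $\xi_j$, with $m=g_0(\rho_0)-N+1$. Let $\rho$ and $P$ be its
terminal values, so that $\rho+\tr P=m$. We claim that, conditionally on these vectors,
$$
\E(\rho+\la P\xi_j,\xi_j\ra)^{-2}\le C/m^2 .
$$
This is clear if $\rho\ge m/2$. Otherwise $\tr P\ge m/2\ge5$, so $5P/\tr P$ has trace $5$ and
eigenvalues in $[0,1]$. It is therefore a convex combination of projections $\Pi$ of rank $5$. By
\eqref{c2} we have $\E|\Pi\xi_j|^{-4}\le C$, and Jensen's inequality proves the claim.

Now \eqref{diag} and Lemma~\ref{process}(ii) give
$\|\Psi(0)_{jj}\|_2\le C\|\rho\|_2/m\le C\rho_0/N$.
\end{proof}

\begin{lem}\label{isotropic}
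Let $n=k\le N$ and $r=N-k+1$. Then it is likely that $\lambda_{\min}(\Xi\Xi^T)\gtrsim r^2/N$.
\end{lem}

\begin{proof}
\emph{Case $r\le\eps^{-10}$.} After discarding columns, it suffices to show for $N=k$ that likely
$\lambda_{\min}(\Xi^T\Xi)>\eps^4/k$. Apply Lemma~\ref{leverage} with $D=I/k$ and $\rho_0=C_0+1$.
Then $\Psi=\Psi(0)=(I+k\,\Xi^T\Xi)^{-1}$, and it is likely that $4\sum_j\Psi_{jj}^2\le1/(\eps k)$.

Suppose that this holds, and that a unit eigenvector $v$ of $\Xi^T\Xi$ has eigenvalue at most
$\eps^4/k$. Then $vv^T\preceq2\Psi$, so $\sum_jv_j^4\le1/(\eps k)$. The set
$J=\{j:v_j^2\ge1/(2k)\}$ carries at least half of $\sum_jv_j^2$. By the Cauchy--Schwarz inequality,
$|J|\ge\eps k/4$. For $j\in J$, the distance from $\xi_j$ to the span of the other columns is at most
$|\Xi v|/|v_j|\le2\eps^2$. By \eqref{c2} with $d=1$, the expected number of columns with this property
is at most $2K\eps^2k$. So this situation has probability at most $8K\eps$.

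\smallskip
\emph{Case $r>\eps^{-10}$.} Run the process on the first $N'=N-\lfloor r/2\rfloor$ vectors, with
$D=I/N$ and $m=\eps^{-8}$. The equation $\rho_0+k\rho_0/(\rho_0+1/N)=N'+m$ gives
$r/2\le\rho_0\le2r$. Also $N/2\le m_0\le2N$. By Lemma~\ref{process}(i), it is likely that
$B_0=A_{N'}+\rho_{N'}I$ satisfies
$$
1+\tr B_0^{-1}=\frac{m}{\rho_{N'}}\le b:=\frac{8N}r,\qquad\text{and that}\qquad\frac1N+\rho_{N'}\le\frac{9mr}N .
$$

Put $y=c\eps/b$, and add the remaining vectors by the rule $B_{i+1}=B_i-yI+\xi\xi^T$, where
$\xi=\xi_{N'+i+1}$. Suppose that $B_i\succ0$ and $1+\tr B_i^{-1}\le b/\eps$. Then
$R=(B_i-yI)^{-1}$ satisfies $0\prec R\preceq2B_i^{-1}$, so $B_{i+1}\succ0$ and
$$
\tr B_{i+1}^{-1}\le\tr B_i^{-1}+y\tr R^2-\frac{|R\xi|^2}{1+\la R\xi,\xi\ra}.
$$
By the Cauchy--Schwarz inequality and \eqref{moment},
$$
\E\frac{|R\xi|^2}{1+\la R\xi,\xi\ra}\ge\frac{(\tr R^2)^2}{\E\big[|R\xi|^2(1+\la R\xi,\xi\ra)\big]}\ge\frac{\tr R^2}{C(1+\tr R)}\ge y\tr R^2,
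$$
provided that $c$ is small enough. Hence $1+\tr B_i^{-1}$, stopped when it exceeds $b/\eps$, is a
supermartingale. With probability at least $1-\eps$ it is never stopped. Then the last matrix $B_i$ is
positive definite, which means that
$$
\lambda_{\min}(\Xi\Xi^T)\ge y\lfloor r/2\rfloor-\frac{9mr}N\ge\frac{c\eps r^2}{24N}-\frac{9\eps^2r^2}{N}\gtrsim\frac{r^2}N.\qedhere
$$
\end{proof}

We return to the setting of Theorem~\ref{main}. We will use two lower bounds for $s_k$. The first
comes from the first $k$ rows of $X$, and the second from its first $k$ columns.

\begin{lem}\label{lower}
{\rm(i)} It is likely that $s_k^2\gtrsim r^2/(r/a_k+H)$.

{\rm(ii)} If $\omega>0$ and $\varphi(\omega)\ge k+L$ with $L\ge\eps^{-8}$, then it is likely that
$s_k^2\ge\eps^7\omega L$.
\end{lem}

\begin{proof}
(i) Deleting rows does not increase $s_k$, so we may assume that $n=k$. Put $S=\Xi\Xi^T$ and
$\bar\rho=r^2/(4N)$. Run the process with $D=\bar\rho I$ and $m=\eps^{-8}r$. Then
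$\rho_0\ge N+m-k\ge m$. By Lemmas~\ref{process} and \ref{isotropic}, it is likely that
$$
\rho_N\ge\frac{m^2}{2(N+m)}\ge\bar\rho,\qquad
\|\Sigma^{-1/2}P_N\Sigma^{-1/2}\|\lesssim\frac{r/a_k+H}{N},\qquad
\lambda_{\min}(S)\gtrsim\bar\rho .
$$
On this event $P_N\succeq\bar\rho(S+2\bar\rho I)^{-1}\succeq\eps^C\bar\rho\,S^{-1}$. Therefore
$$
s_k^{-2}=\|\Sigma^{-1/2}S^{-1}\Sigma^{-1/2}\|\lesssim(r/a_k+H)/r^2 .
$$

(ii) After deleting columns, we may assume that $N=k$. Put $t=\eps^7\omega L$, $D=t\Sigma^{-1}$ and
$m=t/\omega+\varphi(\omega)-k\ge L$. By \eqref{choiceD}, $\rho_0=t/\omega=\eps^7L$. Let $p=\lceil m\rceil$,
and let $G$ be an independent $p\times k$ standard Gaussian matrix. Apply Lemma~\ref{residual} with
$\Gamma=I$ and with the columns of $G$ as the vectors $\xi_j'$. The minimum over $\beta$ in that lemma
equals $\la\Psi(0)G^T\theta,G^T\theta\ra$. So it is likely that $\|G\Psi(0)G^T\|\le18\eps L$.

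Let $v$ be a unit eigenvector of $W$ with eigenvalue $s_k^2$. It is independent of $G$, so it is likely
that $|Gv|^2\ge p/2\ge L/2$. On these two events,
$$
\frac{t}{t+s_k^2}\le\frac{\|G\Psi(0)G^T\|}{|Gv|^2}\le36\eps\le\frac12,
$$
and hence $s_k^2\ge t$.
\end{proof}

\begin{lem}\label{upper}
{\rm(i)} It is likely that $s_k^2\lesssim a_k\ell(a_k)$.

{\rm(ii)} If $0<\omega\le\eps^9a_k$ and $\omega H=\ell(\omega)$, then it is likely that
$s_k^2\lesssim\omega\ell(\omega)$.
\end{lem}

\begin{proof}
(i) Let $\Xi'$ consist of the first $k-1$ rows of $\Xi$, and let $X''$ consist of the last $n-k+1$ rows
of $X$. Let $\Pi$ be the orthogonal projection of $\R^N$ onto $\ker\Xi'$. This subspace has codimension at
most $k-1$, so
$$
s_k^2\le\|X''\Pi\|^2=\max_{|\theta|=1}\min_\beta|(X'')^T\theta-(\Xi')^T\beta|^2 .
$$
Apply Lemma~\ref{residual} to this splitting of the coordinates, with
$\Gamma=\mathrm{diag}(a_k,\ldots,a_n)$, $D=I/k$ and $m=\eps^{-8}r$. The equation
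$\rho_0+(k-1)\rho_0/(\rho_0+1/k)=N+m$ gives $m\le\rho_0\le r+m+1$. So it is likely that
$$
s_k^2\lesssim ra_k+\sum_{i>k}a_i=a_k\ell(a_k).
$$

(ii) We compare the trace of the resolvent of $W$ at two points. Write $\ell=\ell(\omega)$ and put
$$
m=\eps^{-8},\qquad\omega'=\eps^{-9}\omega,\qquad\omega''=\eps^{-11}\omega .
$$
We have $N-\varphi=r-1+h-\tau$ and $\omega'\le a_k$. So \eqref{htau} and the bound following it give
\begin{equation}\label{deficit}
\tfrac14\eps^{-9}\ell\le N-\varphi(\omega')\le N-\varphi(\omega'')\le2\eps^{-11}\ell .
\end{equation}
In particular, $N\ge m$.

First take $\rho_0=N-1+m-\varphi(\omega')$, $t'=\rho_0\omega'$ and $D=t'\Sigma^{-1}$. By
\eqref{choiceD}, $\rho_0$ is the initial value of the process with parameters $(D,m)$ run on any $N-1$
of the vectors. Put $\bar\rho=2\rho_0m/(N-1+m)$ and fix $j$. By Lemma~\ref{process}(i), it is likely that
the terminal ridge of the process without $\xi_j$ lies in $[\bar\rho/4,\bar\rho]$. By concavity, this
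implies $g^{(j)}_{N-1}(\bar\rho)\le4m$. Given this, it is likely by \eqref{c1} that the denominator in
\eqref{diag} at $\rho=\bar\rho$ is at most $8m$.

By Markov's inequality, it is likely that both bounds hold for at least half of the indices $j$. On
this event,
$$
\tr\Psi(\bar\rho)\ge\frac N2\cdot\frac{\bar\rho}{8m}\ge\frac{\rho_0}{16}\qquad\text{and}\qquad\tr P_N(\bar\rho)\le4m\le\frac{\rho_0}{32}.
$$
Since $\Xi\Xi^T\preceq A_N$, we also have
$$
\tr\Psi(\bar\rho)-\tr\Psi(0)=\tr\Big[\Xi\Xi^T\big(A_N^{-1}-(A_N+\bar\rho I)^{-1}\big)\Big]\le\tr P_N(\bar\rho).
$$
Hence it is likely that $\tr\Psi(0)\ge\rho_0/32$, that is,
\begin{equation}\label{first}
\tr(W+t'I)^{-1}\ge\frac1{32\,\omega'}.
\end{equation}

Next put $t''=(N+m-\varphi(\omega''))\,\omega''$. By \eqref{deficit}, $t''\lesssim\omega\ell$.
Lemma~\ref{leverage}, applied with $D=t''\Sigma^{-1}$ and the initial value $t''/\omega''$, gives
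$\E\tr(W+t''I)^{-1}\le C/\omega''$. So it is likely that
\begin{equation}\label{second}
\tr(W+t''I)^{-1}\le\frac1{\eps\,\omega''}=\frac{\eps}{\omega'}.
\end{equation}

If $\lambda>t''$, then $(\lambda+t')^{-1}\le2(\lambda+t'')^{-1}$. By \eqref{first} and \eqref{second},
the eigenvalues of $W$ in $[0,t'']$ therefore contribute at least $1/(64\,\omega')$ to
$\tr(W+t'I)^{-1}$. Each of them contributes at most $1/t'$, so their number is at least
$\rho_0/64\ge\ell\ge r$. Since $s_k^2$ is the $r$-th smallest eigenvalue of $W$, we conclude that
$s_k^2\le t''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $\omega=\omega_k$ and $\ell=\ell(\omega_k)$. Then $\Lambda_k=\omega\ell$, $\omega\le a_k$ and
$\omega H\le\ell$.

We begin with the lower bound. If $\ell\le8\eps^{-8}r$, then by Lemma~\ref{lower}(i) it is likely that
$$
s_k^2\gtrsim\frac{r^2\omega}{r+\ell}\gtrsim\omega\ell .
$$
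If $\ell>8\eps^{-8}r$, then \eqref{htau} gives $h(\omega/8)\le\ell/8$ and
$\tau(\omega/8)\ge\tau(\omega)\ge\ell/4$. Thus $\varphi(\omega/8)\ge k+\ell/8$, and by
Lemma~\ref{lower}(ii) it is again likely that $s_k^2\gtrsim\omega\ell$.

We turn to the upper bound. If $\omega>\eps^9a_k$, then $a_k\ell(a_k)\le\eps^{-9}\omega\ell$, and we use
Lemma~\ref{upper}(i). Otherwise $\omega H=\ell$ by \eqref{omega}, and we use Lemma~\ref{upper}(ii).

We have shown that for all $\eps<\eps_0$,
$$
\PP\{\eps^C\Lambda_k\le s_k^2\le\eps^{-C}\Lambda_k\}\ge1-C\eps .
$$
This implies \eqref{tails}.

It remains to compare $\Lambda_k/N$ with the quantile. Let $\nu$ be a multiple of $4$ and let
$\vartheta\in\{1/4,3/4\}$. Consider the Gaussian model that defines $\mu$, with covariance
$\Sigma\otimes I_\nu$ and sample size $\nu N$, and take the index $k'=\nu(k-\vartheta)$. The $k'$-th
eigenvalue of $\Sigma\otimes I_\nu$ is $a_k$. For $\omega\le a_k$, the quantities entering
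\eqref{Lambda} become
\begin{align*}
\ell'(\omega)&=\nu(\ell(\omega)-1+2\vartheta)+1\in[\nu\ell(\omega)/2,\ 2\nu\ell(\omega)],\\
H'&=\nu(H-\vartheta/a_k)\in[\nu H/4,\ \nu H].
\end{align*}
So the value of \eqref{Lambda} for this model lies in $[\nu\Lambda_k/4,\,16\nu\Lambda_k]$.

Gaussian vectors satisfy \eqref{c1} and \eqref{c2} with an absolute constant $K$. By \eqref{tails},
there are therefore absolute constants $c',C'>0$ such that, with probability at least $1/2$, the $k'$-th
sample eigenvalue lies in $[c'\Lambda_k/N,\,C'\Lambda_k/N]$. Let $\nu\to\infty$, first with
$\vartheta=1/4$ and then with $\vartheta=3/4$. By weak convergence,
$$
\mu\big([c'\Lambda_k/N,\infty)\big)\ge\frac{k-1/4}{n}\qquad\text{and}\qquad
\mu\big((C'\Lambda_k/N,\infty)\big)\le\frac{k-3/4}{n}.
$$
Hence every quantile of order $1-(k-1/2)/n$ belongs to $[c'\Lambda_k/N,\,C'\Lambda_k/N]$. The estimate
for the median follows from this and \eqref{tails}.
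\end{proof}

\begin{rem}
Some anti-concentration assumption is needed in the theorem. Vectors with independent symmetric $\pm1$
coordinates satisfy \eqref{c1}. For such vectors and $n=N=k=2$, however, $\lambda_2=0$ with
probability $1/2$, so \eqref{tails} fails.
\end{rem}

\end{document}
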